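\documentclass[prl,onecolumn,amsmath,amssymb]{revtex4}

\begin{document}

\title{Exact finite-size extreme statistics of the periodic Gaussian random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the maximum, measured from the mean, of a periodic random walk with $N$ Gaussian steps. Its Laplace transform obeys a closed quadratic recursion in $N$, which is a form of the cylindrical Korteweg--de Vries equation. For every $N$, this gives the distribution by quadratures and each moment as a finite sum. It also shows that the levels of the transfer operator form an equilibrium of a $1/\sinh^2$ chain in a uniform field. We then prove a uniform finite-size expansion of the density to all orders. Each term is a differential operator, built from values of the zeta function, applied to the limiting Airy distribution. For this walk, every cumulant of order $n\ge2$ has a relative correction of order exactly $N^{-3/2}$. The proposed exponent $n-1/2$ is therefore right for the variance and wrong for all $n\ge3$.
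\end{abstract}

\maketitle

Few extreme value laws of strongly correlated variables are known in closed form. A prominent one is the Airy distribution, first found as the law of the area under a Brownian excursion \cite{Airy}. It also describes the maximal relative height of a periodic Edwards--Wilkinson interface \cite{MC}, that is, of a $1/f^\alpha$ signal with $\alpha=2$. Much less is known when the signal has a finite number $N$ of points. Schehr and Majumdar \cite{SM} solved the walk with two-sided exponential steps, whose transfer operator reduces to Bessel's equation, and found that the first finite-size (FS) correction is a shift. They treated other steps, including Gaussian ones, by simulation. Gy\"orgyi, Moloney, Ozog\'any and R\'acz \cite{GMOR} then studied the much faster convergence that remains once the shift is removed. For $\alpha=2$ they wrote the cumulants of the maximum as
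\begin{equation}
\kappa_n=N^{n/2}\left(\kappa_n^0+\kappa_n^1N^{-\omega_n}+\dots\right),
\label{eq:omega}
\end{equation}
measured $\omega_2\approx3/2$, and proposed $\omega_n=n-1/2$. From the assumption $\omega_n>\omega_2$ for $n>2$ they derived a shape correction. Nearby rigorous results include zeta function expansions for the maximum of a Gaussian walk measured from its starting point \cite{zeta}, and a local limit theorem for the area of lattice excursions \cite{DKW}. Neither determines these corrections.

In this Letter we ask whether the finite-$N$ distributions obey a closed equation of their own. We show that they do for Gaussian steps and periodic boundary conditions, and that the equation is of Korteweg--de Vries (KdV) type. We first derive it and extract exact moments and exact equations for the spectrum of the transfer operator. Next, we transform its solution into the continuum one, which expresses every FS correction through the limit distribution. This yields $\omega_n=3/2$ for all $n\ge2$, and a shape correction with one more term than in Ref.~\cite{GMOR}. We then prove that the expansion holds uniformly for the density, and close with a remark on where the exponents $n-1/2$ do occur. Other discretizations, such as non-Gaussian steps or the sharply truncated spectrum of Ref.~\cite{GMOR07}, are not covered.

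%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $h_0,\dots,h_N$ be a walk whose steps have the standard normal density $g$, conditioned on $h_0=h_N=0$, and put
\[
M_N=\max_jh_j-\frac1N\sum_{j=1}^Nh_j .
\]
For $N\ge2$ we denote the density of $z=M_N/\sqrt N$ by $\Phi_N$. A hat denotes the Laplace transform, $\hat\Phi_N(\sigma)=\langle e^{-\sigma z}\rangle$. One may take $h_j=\sqrt N\,\mathcal B(j/N)$ with $\mathcal B$ a Brownian bridge. Then $z\to\max\mathcal B-\int_0^1\mathcal B$ almost surely, and all moments converge because $z\le2\max|\mathcal B|$. The limit has the Airy density $\Phi$, with \cite{Airy,MC}
\begin{equation}
\hat\Phi(\sigma)=\sqrt{2\pi}\,\sigma\sum_{k\ge1}\exp\left(-2^{-1/3}A_k\sigma^{2/3}\right),
\label{eq:airy}
\end{equation}
where $-A_k$ are the zeros of the Airy function. The function $\hat\Phi$ is entire, and \eqref{eq:airy} extends analytically to $|\arg\sigma|<3\pi/4$. Hence $\hat\Phi$ and its derivatives decay faster than any power on the imaginary axis, and $\Phi$ is a Schwartz function.

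Our basic objects are the entire functions
\[
w_N(s)=(2\pi)^{-1/2}N^{-3/2}\left\langle e^{-sNM_N}\right\rangle .
\]
\emph{For every $N\ge1$ and every complex $s$, they satisfy}
\begin{equation}
w_N'=s\,v_Nw_N-\frac12\sum_{k=1}^{N-1}k(N-k)\,w_kw_{N-k},
\qquad v_N=\frac{N^3-N}{12}.
\label{eq:rec}
\end{equation}
Since $w_N(0)$ is known, $w_N$ follows from its predecessors by one quadrature.

To prove \eqref{eq:rec}, we rotate the maximum to the origin \cite{Vervaat}. Cyclic shifts of the steps preserve both their law and $M_N$, and the maximum is almost surely attained at a single site modulo $N$. We may therefore place it at $j=0$ and multiply by $N$. On this event $\xi_j=-h_j>0$ for $0<j<N$, and $NM_N=\sum_j\xi_j$. The conditioned walk has density $\sqrt{2\pi N}\prod_jg(h_j-h_{j-1})$, so
\begin{equation}
w_N=\int_{(0,\infty)^{N-1}}I\,d\xi,\qquad
I=\prod_{j=1}^Ng(\xi_j-\xi_{j-1})\,e^{-s\xi_j},
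\label{eq:exc}
\end{equation}
with $\xi_0=\xi_N=0$. We have $\partial I/\partial\xi_k=(\xi_{k+1}-2\xi_k+\xi_{k-1}-s)I$. The numbers $q_k=k(N-k)/2$ vanish at $k=0,N$, have second difference $-1$, and sum to $v_N$. Summation by parts gives
\[
\sum_{k=1}^{N-1}q_k\frac{\partial I}{\partial\xi_k}=-\Big(\sum_k\xi_k+sv_N\Big)I .
\]
The right side integrates to $w_N'-sv_Nw_N$. On the left, $\partial I/\partial\xi_k$ leaves a boundary term at $\xi_k=0$, where the chain splits in two. This term is $-w_kw_{N-k}$, and \eqref{eq:rec} follows.

For the generating function $W(x,s)=\sum_{N\ge1}w_N(s)e^{Nx}$, with ${\rm Re}\,x<0$, the recursion becomes
\begin{equation}
W_s=\frac s{12}\left(W_{xxx}-W_x\right)-\frac12W_x^2,
\qquad W(x,0)=\frac{{\rm Li}_{3/2}(e^x)}{\sqrt{2\pi}}.
\label{eq:kdv}
\end{equation}
This holds for $s>0$, and also order by order in $s$. The function $U=W_x/s$, in the time $\tau=s^2/2$, obeys $U_\tau+U/2\tau+UU_x=(U_{xxx}-U_x)/12$. This is the cylindrical KdV equation in a moving frame.

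Its appearance has a precedent in random matrix theory. Okounkov \cite{Okounkov} identified the periodic version of the integral \eqref{eq:exc} with a cyclic integral of the Airy kernel, and Airy kernel determinants with bounded weights are known to solve KdV \cite{CCR}. Eq.~\eqref{eq:kdv} corresponds to an exponential weight and could be anticipated by combining those works. To our knowledge, it has not been connected with the maximal relative height or its FS corrections.

Write $W=\sum_ms^mW_m(x)$. By \eqref{eq:kdv}, each $W_m$ is a polynomial in the derivatives of $W_0$, so each moment of $M_N$ is a finite sum. For example, $W_1=-W_0'^2/2$ and $2W_2=(W_0'''-W_0')/12+(W_0'^3)'/3$ give
\begin{equation}
\langle M_N\rangle=\sqrt{\frac N{8\pi}}\sum_{i+j=N}\frac1{\sqrt{ij}},\qquad
\langle M_N^2\rangle=\frac{N^2-1}{12N}+\frac{\sqrt N}{6\pi}\sum_{i+j+k=N}\frac1{\sqrt{ijk}},
\label{eq:mom}
\end{equation}
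with positive integers $i,j,k$. The first formula is a case of Kac's identity \cite{Kac}, since subtracting the mean height does not affect $\langle M_N\rangle$. The second does depend on this subtraction.

Eq.~\eqref{eq:kdv} also governs the spectrum of the transfer operator $T$ of Ref.~\cite{SM}. For $s>0$, this operator has kernel $e^{-s\xi/2}g(\xi-\xi')e^{-s\xi'/2}$ on $L^2(0,\infty)$. It is positive and of trace class, with eigenvalues $e^{-E_j}\le1$. \emph{The levels $E_j$ are simple and, with $E_{kj}=E_k-E_j$, they satisfy for every $j$}
\begin{equation}
\sum_{k\ne j}\frac{\cosh(E_{kj}/2)}{\sinh^3(E_{kj}/2)}=\frac4{s^2},
\qquad
\frac{dE_j}{ds}=\frac s4\sum_{k\ne j}\frac1{\sinh^2(E_{kj}/2)} .
\label{eq:levels}
\end{equation}
The first equation says that particles at $E_j$, with pair potential $1/\sinh^2(E_{kj}/2)$, are at rest under a uniform force $4/s^2$.

This is an instance of the pole dynamics of KdV \cite{AMM}. In the integral for ${\rm Tr}\,T^N$, single out the smallest coordinate and subtract it from the others. This gives ${\rm Tr}\,T^N=Nw_N\int_0^\infty e^{-sN\xi}d\xi=w_N/s$, and so
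\[
W=-s\,\partial_x\ln\det(1-e^xT)=s\sum_k\frac1{e^{E_k-x}-1}.
\]
Since $T$ is analytic in trace norm for ${\rm Re}\,s>0$, Eq.~\eqref{eq:kdv} extends meromorphically to all $x$. Nonzero eigenvalues of an analytic family of compact self-adjoint operators can locally be labeled analytically \cite{Kato}, so $W_s$ has at most double poles. Put $X=x-E_j$. If the level has multiplicity $m$, the terms $X^{-4}$ in \eqref{eq:kdv} give $m=m^2$. Thus $m=1$ and $W=-s/X+B_0+B_1X+B_2X^2+\dots$. The terms $X^{-2}$ and $X^{-1}$ give $dE_j/ds=s/12+B_1$ and $B_2=1/2s$. Reading $B_1$ and $B_2$ from the sum over $k$ yields \eqref{eq:levels}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We next consider large $N$, which is controlled by the singularity at $x=0$. For $|x|<2\pi$ the polylogarithm has the standard expansion
\[
W_0(x)=-\sqrt{-2x}+R_0(x),\qquad
R_0(x)=\frac1{\sqrt{2\pi}}\sum_{n\ge0}\zeta\!\left(\tfrac32-n\right)\frac{x^n}{n!}.
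\]
Let $R(x,s)$ be the formal power series that solves the differential equation in \eqref{eq:kdv} with $R(x,0)=R_0(x)$. Define a second formal power series $\eta=x+\delta(x,s)$, with $\delta(x,0)=0$, by
\begin{equation}
\eta\,\eta_x^2+\frac{s^2}4\{\eta,x\}=x-\frac{s^2}{24}-sR_x .
\label{eq:eta}
\end{equation}
Here $\{\eta,x\}=(\eta_{xx}/\eta_x)_x-\frac12(\eta_{xx}/\eta_x)^2$ is the Schwarzian derivative. The solution exists and is unique, since at each order in $s$ one only has to invert $1+2x\partial_x$ on power series.

Now expand $(1+\delta_x)\delta^n/n!=\sum_{a,b}c_{nab}\,x^as^b$ for $n\ge0$. Let $\bar w(\ell,s)=(2\pi)^{-1/2}\ell^{-3/2}\hat\Phi(s\ell^{3/2})$ be the continuum analog of $w_N$, and define $\hat\Psi_j$ by
\begin{equation}
\frac{\hat\Psi_j(s\ell^{3/2})}{\sqrt{2\pi}\,\ell^{(3+j)/2}}
=\sum_{2a+3b-2n=j}c_{nab}\,s^b(-\partial_\ell)^a\left[\ell^n\bar w(\ell,s)\right].
\label{eq:psi}
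\end{equation}
Since $c_{nab}=0$ for $b<n$, the sum is finite and $\hat\Psi_0=\hat\Phi$. Thus $\hat\Psi_j$ is a polynomial in $\sigma$ and $\sigma\partial_\sigma$ applied to $\hat\Phi$. It is the transform of the Schwartz function $\Psi_j$ obtained by applying the same polynomial in $\partial_z$ and $-\partial_z\,z$ to $\Phi$.

Our second main result is that these functions are the FS corrections. \emph{For every $J\ge1$, as $N\to\infty$,}
\begin{equation}
\Phi_N(z)=\sum_{j<J}N^{-j/2}\,\Psi_j(z)+O(N^{-J/2})
\label{eq:main}
\end{equation}
\emph{uniformly in $z$, and the corresponding expansion holds for each moment.}

We start with the moments. Each $W_m$ is analytic in $e^x\in\mathbb C\setminus[1,\infty)$. For $0<|x|<2\pi$ it is a convergent Laurent series in $\sqrt{-x}$ with finitely many negative powers. We compute with formal series in $s$ whose coefficients are formal Laurent series of this kind. The difference $Y=W-R$ satisfies
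\begin{equation}
sY_x=Y^2+2x-\frac{s^2}{12}-2sR_x ,
\label{eq:ric}
\end{equation}
which is a B\"acklund relation \cite{WE} between $W$ and $R$. To verify it, let $\Delta$ be the left side minus the right side, and put $Lf=f_s-s(f_{xxx}-f_x)/12$. From $LY=-R_xY_x-Y_x^2/2$ and $LR_x=-R_xR_{xx}$ we obtain
\begin{align*}
L(sY_x)&=Y_x-sR_{xx}Y_x-sR_xY_{xx}-sY_xY_{xx},\\
L(Y^2)&=-2R_xYY_x-YY_x^2-\tfrac12sY_xY_{xx},\\
L(2sR_x)&=2R_x-2sR_xR_{xx},
\end{align*}
and $L(2x-s^2/12)=0$. These combine to $L\Delta=-(R_x+Y_x/2)\Delta_x$. Since $Y(x,0)=-\sqrt{-2x}$, we have $\Delta(x,0)=0$. Induction on the power of $s$ gives $\Delta=0$.

Given $Y(x,0)$, Eq.~\eqref{eq:ric} determines $Y$ order by order. In the same way, $sV_x=V^2+2x$ has a unique solution with $V(x,0)=-\sqrt{-2x}$. Its coefficient of $s^m$ is a rational multiple of $(-2x)^{(1-3m)/2}$. Eq.~\eqref{eq:eta} is the Liouville change of variable \cite{Olver} between the two Riccati equations. Indeed, $Z=\eta_xV(\eta,s)+s\eta_{xx}/2\eta_x$ satisfies $sZ_x-Z^2=2\eta\eta_x^2+s^2\{\eta,x\}/2$, so $Z=Y$. Here $V(\eta,s)$ is defined by Taylor expansion in $\delta$. Therefore
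\begin{equation}
W=R+\frac{s\,\eta_{xx}}{2\eta_x}+\sum_{n,a,b}c_{nab}\,x^as^b\,\partial_x^nV .
\label{eq:dress}
\end{equation}

The coefficient of $e^{Nx}$ in $W_m$ is a Cauchy integral, which we deform into a loop around the cut $x\ge0$. By Watson's lemma for loop integrals \cite{Olver}, its full asymptotic series is obtained by applying the map
\[
\Lambda:\ (-x)^c\mapsto\ell^{-c-1}/\Gamma(-c)
\]
term by term and setting $\ell=N$. This map annihilates power series, and satisfies $\Lambda(xf)=-\partial_\ell\Lambda f$ and $\Lambda(f_x)=\ell\Lambda f$. Applied to \eqref{eq:dress}, it gives the sum over $j$ of the right sides of \eqref{eq:psi}, with $\Lambda V$ in place of $\bar w$. At order $s^m$, the $j$th term is a multiple of $\ell^{(3m-3-j)/2}$, so the leading term comes from $\Lambda V$ alone. The convergence of the moments of $z$ then identifies $\Lambda V$ with the Taylor series of $\bar w$ in $s$. This proves the expansion of the moments. The uniform statement is proved below, after its consequences.

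To find the first terms, put
\[
r_0=\zeta(\tfrac12)/\sqrt{2\pi}\approx-0.5826,\qquad
r_1=\zeta(-\tfrac12)/\sqrt{2\pi}\approx-0.0829 .
\]
Then $R_x=r_0+r_1x-r_0r_1s+\dots$, and \eqref{eq:eta} gives
\[
\eta=p\,(x-r_0s)-s^2/24+\dots,\qquad p=1-r_1s/3 .
\]
The monomials $x^as^b$ omitted from $\eta$ have $2a+3b\ge7$ and affect only the orders $j\ge5$. For the affine part, $\Lambda[pV(\eta,s)]=e^{-r_0s\ell-s^2\ell/24p}\,\bar w(\ell/p,s)$. Through $j=4$, the series for $\hat\Phi_N$ is therefore that of
\begin{equation}
e^{-r_0\sigma/\sqrt N}\left[\hat\Phi+\frac{r_1}{2N^{3/2}}\left(\sigma^2\hat\Phi'-\sigma\hat\Phi\right)-\frac{\sigma^2\hat\Phi}{24N^2}\right].
\label{eq:lap}
\end{equation}
Equivalently,
\begin{equation}
\Phi_N\!\left(z+\frac{r_0}{\sqrt N}\right)=\Phi-\frac{r_1}{2N^{3/2}}\left[(z\Phi)''+\Phi'\right]-\frac{\Phi''}{24N^2}+O(N^{-5/2}).
\label{eq:four}
\end{equation}
The orders $N^{-1/2}$ and $N^{-1}$ are thus a pure shift, by the constant familiar from Gaussian walks \cite{zeta}.

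Taking the logarithm of \eqref{eq:lap}, we find for every $n\ge2$
\begin{equation}
\kappa_n=N^{n/2}\left[\kappa_n^0-r_1\binom n2\kappa_{n-1}^0\,N^{-3/2}+O(N^{-2})\right].
\label{eq:cum}
\end{equation}
The amplitude never vanishes. Indeed, $\bar w=\Lambda V$ shows that the even moments of $\Phi$ are rational and the odd ones are rational multiples of $\sqrt{2\pi}$, with $\kappa_1^0=\sqrt{2\pi}/4$. So $\kappa_n^0$ is a polynomial in $\sqrt{2\pi}$ with rational coefficients. Its degree is exactly $n$, because in the moment--cumulant formula only the term $(-1)^{n-1}(n-1)!\,(\kappa_1^0)^n$ reaches that degree. Since $\pi$ is transcendental, $\kappa_n^0\ne0$ for all $n\ge1$. \emph{Hence, for the periodic Gaussian walk, $\omega_1=1/2$ and $\omega_n=3/2$ for all $n\ge2$.}

In particular,
\[
\frac{\kappa_2}N=\frac5{12}-\frac\pi8-\frac{\zeta(-1/2)}{4N^{3/2}}-\frac1{12N^2}+O(N^{-5/2}).
\]
The two corrections have opposite signs, and the convergence is fast even for very small systems. Eq.~\eqref{eq:mom} gives $\kappa_2/N\approx0.0227$ for $N=2$ and $0.0251$ for $N=3$, against the limit $0.0240$.

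For comparison with data, let $\tilde\Phi_N$ be the density of $y=(M_N-\kappa_1)/\sqrt{\kappa_2}$, and let $\tilde\Phi$ be its limit. Changing variables in \eqref{eq:four} and using \eqref{eq:cum}, we get
\begin{equation}
\tilde\Phi_N(y)=\tilde\Phi-\frac{r_1\kappa_1^0}{2\kappa_2^0N^{3/2}}
\left[(y\tilde\Phi+\tilde\Phi')'+\frac{\sqrt{\kappa_2^0}}{\kappa_1^0}\,(y\tilde\Phi)''\right]+O(N^{-2}).
\label{eq:shape}
\end{equation}
The first function in the bracket is the one proposed in Ref.~\cite{GMOR}. The second has coefficient $\approx0.247$ and comes from the higher cumulants, which relax no faster than the variance.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

It remains to prove that \eqref{eq:main} holds uniformly in $z$. The key is that \eqref{eq:rec} is strongly damped for imaginary $s$. Put $t=\theta N^{3/2}$ and $u_N(\theta)=Nw_N(i\theta)=(2\pi N)^{-1/2}\hat\Phi_N(it)$. With $(u*u)_N=\sum_{k=1}^{N-1}u_ku_{N-k}$, the recursion reads
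\begin{equation}
\mathcal K[u]_N\equiv u_N'+\theta v_Nu_N+\frac{iN}2(u*u)_N=0 .
\label{eq:u}
\end{equation}
We have $|u_N|\le N^{-1/2}$ for real $\theta$, and $v_N\ge N^3/16$ for $N\ge2$. Below, $C$ and $Q$ denote constants independent of $N$ and $\theta$. The proof has three steps.

(i) We first show that, for each integer $n\ge0$,
\begin{equation}
|u_N(\theta)|\le C_nN^{-1/2}(1+t)^{-n},\qquad N\ge2^n,\ \theta\ge0 .
\label{eq:decay}
\end{equation}
This holds for $n=0$. Assume it for $n$ and let $N\ge2^{n+1}$. Each term of the convolution has an index of at least $N/2$, and $\sum_k[k(N-k)]^{-1/2}$ is bounded. So $|(u*u)_N|\le C(1+t)^{-n}$. Integrating \eqref{eq:u} gives
\[
\sqrt N\,|u_N|\le e^{-t^2/32}+C\int_0^te^{-(t^2-t'^2)/32}(1+t')^{-n}dt'\le C_{n+1}(1+t)^{-n-1}.
\]

(ii) Next we construct an approximate solution that is accurate at small indices too, since these enter the convolution. Fix $J\ge4$ and $K=J+2$. Let $f_j(t)=\hat\Psi_j(it)/\sqrt{2\pi}$, and let $\tilde f_j$ be $f_j$ with its Taylor terms of degree below $K$ removed. Write $u_N=\sum_mu_{N,m}\theta^m$, where $u_{N,m}=O(N^{(3m-1)/2})$, and set
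\[
\tilde u_N=P_N+G_N,\qquad P_N=\sum_{m<K}u_{N,m}\theta^m,\qquad
G_N=\sum_{j<J}N^{-(1+j)/2}\tilde f_j(t).
\]
The expansion of the moments has two consequences. First,
\begin{equation}
\tilde u_N=\sum_{j<J}N^{-(1+j)/2}f_j(t)+\sum_{m<K}O(N^{-(1+J)/2})\,t^m ,
\label{eq:tu}
\end{equation}
where the $O$ coefficients do not depend on $t$. Second, the Taylor coefficients of $d=\tilde u-u$ obey
\begin{equation}
d_{N,m}=0\quad(m<K),\qquad d_{N,m}=O(N^{(3m-1-J)/2})\quad(m\ge K).
\label{eq:d}
\end{equation}
We claim that the residual $\rho=\mathcal K[\tilde u]$ satisfies
\begin{equation}
|\rho_N(\theta)|\le CN^{1-J/2}\,t^{K-1}(1+t)^Q,\qquad N\ge1,\ \theta\ge0 .
\label{eq:res}
\end{equation}

Let $\Omega$ be the union of the real line and the closed complex unit disk. We begin by showing that, uniformly for $t\in\Omega$,
\begin{equation}
\rho_N=\sum_{j<J}N^{1-j/2}\chi_j(t)+O\!\left(N^{1-J/2}(1+|t|)^Q\right),
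\label{eq:form}
\end{equation}
with entire functions $\chi_j$ that are polynomially bounded on $\Omega$. The linear terms of $\mathcal K[\tilde u]$ have this form by \eqref{eq:tu}. So does $N(P*P)_N$, by Watson's lemma applied to the products $W_m'W_{m'}'$.

For the remaining terms, put $H_j(\lambda)=\lambda^{-(1+j)/2}\tilde f_j(t\lambda^{3/2})$ for $\lambda>0$, and $H_j(\lambda)=0$ for $\lambda\le0$. This function vanishes at $\lambda=0$ to order at least $(3K-J)/2>K$. It is therefore $K$ times continuously differentiable, and on $\lambda\le2$ these derivatives are polynomially bounded in $t\in\Omega$. Both $N(P*G)_N$ and $N(G*G)_N$ are finite sums of terms
\[
N^{1-a-j''/2}\,t^m\sum_{k\ge1}c_kH(k/N),
\]
with integers $j'',m\ge0$ and $c_k=O(k^{a-1})$. For $P*G$ we have $c_k=u_{k,m}$, $a=(3m+1)/2$, and $H(\lambda)=H_j(1-\lambda)$, cut off smoothly on $-1<\lambda<0$. For $G*G$ we have $c_k=1$, $a=1$, $m=0$, and $H(\lambda)=H_j(\lambda)H_{j'}(1-\lambda)$.

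In both cases $H$ has compact support. The Fourier transform $F(\nu)$ of $e^\lambda H(\lambda)$ is entire in $t$, and $|F(\nu)|\le C(1+|t|)^Q(1+|\nu|)^{-K}$ for $t\in\Omega$. The same decay in $\nu$ holds locally uniformly in complex $t$. With $S(x)=\sum_kc_ke^{kx}$, Fourier inversion gives
\[
\sum_{k\ge1}c_kH(k/N)=\frac1{2\pi}\int S\!\left(\frac{i\nu-1}N\right)F(\nu)\,d\nu .
\]
Here $S$ is $i^mW_m'$ or $e^x/(1-e^x)$. Replace it by the terms $(-x)^{n/2-a}$, $0\le n<J$, of its Laurent series. For $|\nu|\le N$ the error is $O(N^{a-J/2}(1+|\nu|)^{J/2})$. The same bound holds for $|\nu|>N$, where it dominates both $S=O(N^a)$ and each retained term. Since $K>J/2+1$, we can integrate term by term, and \eqref{eq:form} follows.

The functions $\chi_j$ need not be computed, because they vanish. By \eqref{eq:u},
\begin{equation}
\rho_N=d_N'+\theta v_Nd_N+\frac{iN}2\big((2u+d)*d\big)_N .
\label{eq:diff}
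\end{equation}
Insert \eqref{eq:d}, noting that the exponents there are positive for $m\ge K$. The coefficient of $\theta^m$ in $\rho_N$ is then $O(N^{1+3m/2-J/2})$, so that of $t^m$ is $O(N^{1-J/2})$. Cauchy's estimate on $|t|=1$, applied to \eqref{eq:form}, now forces every Taylor coefficient of every $\chi_j$ to be zero. Finally, \eqref{eq:d} and \eqref{eq:diff} show that $\rho_N$ vanishes to order $K-1$ at $t=0$. The Schwarz lemma supplies the factor $t^{K-1}$, which proves \eqref{eq:res}.

(iii) Lastly, we show that $u$ stays close to $\tilde u$. Take $0<\epsilon\le\min\{1/74,\,1/(K+Q)\}$ and $0\le\theta\le\Theta=N^{\epsilon-3/2}$. The bound \eqref{eq:res} increases with the index at fixed $\theta$, so $|\rho_k|\le CN^{2-J/2}$ for all $k\le N$. Let $D(\theta)=\max_{k\le N}|d_k(\theta)|$, so that $D(0)=0$.

As long as $D\le N^{-1/2}$, we have $|2u_k+d_k|\le3k^{-1/2}$ for $k\le N$. The convolution term of \eqref{eq:diff} at index $k$ is then at most $3k^{3/2}D$ in modulus. Using \eqref{eq:diff} at the maximizing indices, we bound the right derivative of $D$ by
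\[
\max_{k\le N}\left(3k^{3/2}-\theta v_k\right)D+CN^{2-J/2}
\le\min\left\{3N^{3/2},\frac{36}\theta\right\}D+CN^{2-J/2}.
\]
The integral of the minimum over $[0,\Theta]$ is at most $3+36\epsilon\ln N$. Gronwall's inequality gives
\[
D\le C\,\Theta\,N^{2-J/2+36\epsilon}\le CN^{1-J/2}.
\]
For large $N$ this is strictly below $N^{-1/2}$, so by continuity the bound holds on all of $[0,\Theta]$.

Together with \eqref{eq:tu} and complex conjugation, this shows that
\[
\Big|\hat\Phi_N(it)-\sum_{j<J}N^{-j/2}\hat\Psi_j(it)\Big|\le CN^{(3-J)/2},\qquad |t|\le N^\epsilon .
\]
By \eqref{eq:decay} and the rapid decay of $\hat\Psi_j(it)$, the integral of the left side over $|t|>N^\epsilon$ is smaller than any power of $1/N$. Fourier inversion gives \eqref{eq:main} with the uniform error $O(N^{2-J/2})$. Since the $\Psi_j$ are bounded, applying this with $J+4$ in place of $J$ completes the proof.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

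We end with a remark on renormalization, whose extension to correlated extremes was suggested in Ref.~\cite{GMOR}. A shift of $x$ by $s^2/24$ removes the term $sW_x/12$ from \eqref{eq:kdv}. The remaining equation is invariant under the change of length scale $W(x,s)\to\lambda^{1/2}W(x/\lambda,s/\lambda^{3/2})$, and the continuum solution $V$ is a fixed point. A monomial $x^n$ added to the initial condition is multiplied by $\lambda^{-(n-1/2)}$. Accordingly, $\zeta(3/2-n)$ first enters \eqref{eq:main} at order $N^{-(n-1/2)}$, for each $n\ge1$. The exponents proposed in Ref.~\cite{GMOR} thus do occur for the Gaussian walk, as the scaling exponents of these perturbations. Whether $(n\alpha-1)/2$ has a similar meaning for $\alpha\ne2$ remains open, since our derivation of \eqref{eq:rec} uses the splitting of the chain at a contact point.

\end{document}
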